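# Odd-set inequalities complete Pearl's instrumental test when each treatment is optional in at most two arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl's instrumental inequality is a necessary condition for data to come from an indirect experiment, but with three or more arms it need not be sufficient. We strengthen it by an explicit odd-set inequality, valid for any finite numbers of arms, treatments and responses. The strengthened test is necessary and sufficient when each treatment is optional in at most two arms, however many further arms mandate it. For such designs it also yields sharp bounds on average causal effects and can be checked in polynomial time, although in the worst case every linear program describing the same model has superpolynomial size. We also determine exactly which designs make Pearl's inequality sufficient by itself: those in which no treatment offered in three or more arms lies on a cycle of the arm–treatment graph.

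## 1. Introduction

In an indirect experiment the investigator randomizes the arm $Z$, the subject selects the treatment $X$, and a response $Y$ is recorded. Pearl [16] proved that if the arm affects the response only through the treatment, then

$$\max_x\sum_y\max_z P(x,y|z)\le 1. \tag{1}$$

Bonet [4] showed that data from three arms can satisfy Eq. (1) and still contradict the model. Work on the missing constraints has followed three lines.

(1) *Explicit solutions.* With two arms, Eq. (1) is sufficient [9]; see also [11,13,15]. With binary treatment and binary response, Kédagni and Mourifié [10] gave a complete set of inequalities for any number of arms. Sharp bounds on the effect of a binary treatment are known in both cases [2,5,11,18].

(2) *Linear programming.* Song, Guo, Chan and Richardson [21] characterize the model for all finite domains by a linear system in the joint law of the responses to all treatments. The number of unknowns is exponential in the number of treatments, and they leave explicit instrumental inequalities as an open problem. Boushehrian et al. [5] show that exponentially many linear inequalities are needed.

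(3) *Graphs of mutually exclusive events.* Poderini et al. [17] obtain inequalities from odd cycles in these graphs. Kaido and Ponomarev [9] use perfect graphs to prove that inequalities of Pearl's type are sharp under a regularity condition, which the instrumental model does not satisfy in general.

We ask what can be gained from knowing which treatments are available in which arms. A patient preference trial, for example, combines free choice with arms that mandate a single treatment [12]. We derive one inequality that holds in every design, and show that it supplies everything Eq. (1) misses in a class of designs with unboundedly many arms, treatments and response values. A version involving the interventional distributions is complete in a larger class, which contains both families in item (1). No monotonicity or other behavioral assumption is made.

The inequality is modeled on Edmonds' odd-set constraints for matchings [6]. Our completeness proofs reduce the causal problem to theorems of Edmonds and Johnson [7] and of Barahona and Mahjoub [3].

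## 2. Problem statement

Let $Z$, $X$ and $Y$ have finite domains, and let $\mathcal Y$ be the domain of $Y$, with $|\mathcal Y|\ge2$. The instrumental model states that $x=g(z,u)$ and $y=h(x,u)$, where $U$ is an arbitrary unobserved variable independent of $Z$. With $X_z=g(z,U)$ and $Y_x=h(x,U)$, this reads

$$P(x,y|z)=\Pr(X_z=x,\ Y_x=y). \tag{2}$$

A *model* for the table $P$ is a joint distribution of all the $X_z$ and $Y_x$ that satisfies Eq. (2). We call $P$ *compatible* if it has a model. Given distributions $q=(q_x)$ on $\mathcal Y$, we call $(P,q)$ compatible if $P$ has a model in which each $Y_x$ has law $q_x$. Thus $q_x$ describes the response if everyone were given $x$. We treat $P$ as known.

Each arm has a nonempty *menu* of treatments that it *offers*, and $P(x,y|z)=0$ off the menu. An arm with a one-item menu *mandates* its treatment; in the other arms the treatments offered are *optional*. The *design* $G$ is the bipartite graph joining each arm to its menu. Full menus are allowed, so this excludes no table.

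Two arms offering $x$ belong to the same *group of $x$* if $G$ has a path between them that avoids $x$. We call the design

- *paired* if every group of every treatment has at most two arms;
- *singly paired* if, in addition, each treatment has at most one group of size two, called its *pair*;
- *series–parallel* if every menu has at most two items and $G$ has no $K_4$ minor.

A mandating arm is a group by itself. Hence every design in which each treatment is optional in at most two arms is singly paired. This includes all two-arm experiments. All experiments with a binary treatment are series–parallel.

Finally, a set $A$ of arms is *coherent* if, for every $x$, the arms of $A$ that offer $x$ lie in one group of $x$.

## 3. Summary of results

Write $a_+=\max(a,0)$ and $M_x(y)=\max_zP(x,y|z)$. For a set $A$ of arms, let $t_{x,A}(y)$ be the sum of the two largest of the numbers $P(x,y|z)$, $z\in A$, with missing terms counted as zero. Define

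$$\varphi_x(A)=\sum_y\max_{z\in A}P(x,y|z),\qquad \psi_x(A,q)=\sum_y\big[t_{x,A}(y)-q_x(y)\big]_+,$$

$$\psi^*_x(A)=\Big[\sum_y\max\{M_x(y),\,t_{x,A}(y)\}-1\Big]_+ .$$

The first quantity is a lower bound on the fraction of subjects who would take $x$ in some arm of $A$. The other two are lower bounds on the fraction who would take it in at least two.

**Theorem 1 (odd-set inequality).** *In any design, a compatible pair $(P,q)$ satisfies*

$$q_x(y)\ge M_x(y)\quad\text{for all }x,y, \tag{3}$$

*and, for every set $A$ of arms and every set $B$ of treatments,*

$$\sum_{x\in B}\varphi_x(A)+\sum_{x\notin B}\psi_x(A,q)\le\Big\lfloor\frac{|A|+|B|}2\Big\rfloor. \tag{4}$$

*Consequently, a compatible table satisfies Eq. (1) and, for all $A$ and $B$,*

$$\sum_{x\in B}\varphi_x(A)+\sum_{x\notin B}\psi^*_x(A)\le\Big\lfloor\frac{|A|+|B|}2\Big\rfloor. \tag{5}$$

Eq. (5) involves only observed quantities. Its force comes from the rounding when $|A|+|B|$ is odd. With two treatments $x,x'$, the choice $A=\{z,z'\}$, $B=\{x\}$ already implies Bonet's inequality [4],

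$$P(x,0|z)+P(x,1|z')+P(x',0|z)+P(x',0|z')+P(x',1|z'')\le2.$$

Our main result is the converse.

**Theorem 2 (completeness).**

*(a) Suppose that the design is paired, or that it is series–parallel and the response is binary. Then $(P,q)$ is compatible if and only if Eqs. (3) and (4) hold.*

*(b) If the design is singly paired, then $P$ is compatible if and only if Eqs. (1) and (5) hold.*

*(c) If the design is not paired and $|\mathcal Y|\ge3$, then some incompatible pair $(P,q)$ satisfies Eqs. (3) and (4).*

*For paired designs, only coherent sets $A$ are needed in (a) and (b).*

Part (a) gives the sharp joint identification region of all the distributions $q_x$. By part (c), when there are at least three response values, the paired designs are exactly those for which this description is always correct.

We turn to the average causal effect $\alpha=E(Y_1)-E(Y_0)$ between two treatments labeled 1 and 0, in a singly paired design. If $x$ has the pair $\{z,z'\}$, put

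$$r_x(y)=\big[P(x,y|z)+P(x,y|z')-M_x(y)\big]_+,$$

and otherwise put $r_x=0$. Let $o^*_x=\big[\sum_y(M_x(y)+r_x(y))-1\big]_+$ and

$$R_1(e)=\int_0^1\Big[\sum_{y>\tau}r_1(y)-o_1^*-e\Big]_+d\tau,\qquad R_0(e)=\int_0^1\Big[\sum_{y\le\tau}r_0(y)-o_0^*-e\Big]_+d\tau .$$

Call $x$ *active* in $(A,B)$ if $A$ is coherent, $A$ contains the pair of $x$, and $x\notin B$. Let $\rho_1$, $\rho_0$ and $\rho_{01}$ be the smallest slack (right side minus left side) in Eq. (5) over those $(A,B)$ in which treatment 1, treatment 0, and both, respectively, are active. An empty minimum is $\infty$.

**Theorem 3 (sharp bounds).** *Let $P$ be a compatible table on a singly paired design, with $\{0,1\}\subseteq\mathcal Y\subset[0,1]$. The least value of $\alpha$ over all models for $P$ is*

$$\sum_y yM_1(y)+\sum_y(1-y)M_0(y)-1+\Delta, \tag{6}$$

*where*

$$\Delta=\min\{R_1(e_1)+R_0(e_0):\ 0\le e_1\le\rho_1,\ 0\le e_0\le\rho_0,\ e_1+e_0\le\rho_{01}\}.$$

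*For a binary response,*

$$\Delta=\max\big\{[R_1(0)-\rho_1]_++[R_0(0)-\rho_0]_+,\ \ R_1(0)+R_0(0)-\rho_{01}\big\}. \tag{7}$$

*The greatest value of $\alpha$ is obtained by exchanging the two treatments and changing the sign.*

Without $\Delta$, Eq. (6) is the bound of Manski's type [14] that follows from Eq. (3). The improvement is governed by how nearly the data violate the odd-set inequality.

## 4. Example 1: three therapies in six arms

A hypothetical trial compares therapies $a$, $b$ and $c$. Three arms offer the menus $ab$, $bc$ and $ca$, and three more mandate one therapy each. In each choice arm the subjects split evenly and all recover ($Y=1$). In each mandating arm a fraction $\theta$ recovers.

Eq. (1) holds whenever $\theta\ge1/2$. Now let $A$ consist of the three choice arms and let $B=\emptyset$. Then $\psi_x^*(A)=1-\theta$ for each therapy, and Eq. (5) requires

$$3(1-\theta)\le1,\qquad\text{that is,}\qquad\theta\ge2/3.$$

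The reason is that a subject who can recover on each of the three menus must respond to at least two therapies. The threshold is attained if each subject fails on one therapy, drawn uniformly, and chooses uniformly among the successful options on offer.

At $\theta=1/2$ the contradiction needs all six arms. Deleting a choice arm leaves a design without cycles, so the remaining table is compatible by Theorem 4 below. If the arm mandating $c$ is deleted instead, let $Y_c=1$ and let $Y_a=1-Y_b$ be a fair coin. The choices on $(ab,bc,ca)$ can then be $(a,c,a)$ when $Y_a=1$ and $(b,b,c)$ otherwise.

## 5. Example 2: identification without a mandated arm

Keep only the three choice arms, and suppose that each splits evenly between two observations $(x,y)$.

| Menu | First half | Second half |
|---|---|---|
| $ab$ | $(a,1)$ | $(b,1)$ |
| $bc$ | $(b,0)$ | $(c,1)$ |
| $ca$ | $(c,0)$ | $(a,1)$ |

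The table is compatible, since each column describes a possible subject. Eq. (3) gives $q_b(1)=q_c(1)=1/2$ and $q_a(1)\ge1/2$, which leaves open whether $a$ is better than its competitors.

Let $A$ contain all three arms and let $B=\{b,c\}$. Since $\varphi_b(A)=\varphi_c(A)=1$, Eq. (4) becomes

$$1+1+\big(1-q_a(1)\big)\le2.$$

Therefore everyone would recover under $a$, and its average effect relative to either competitor is exactly $1/2$.

## 6. Can the test be simplified?

One may hope to dispense with Eq. (5) altogether. The designs that allow this have a simple description.

**Theorem 4.** *Eq. (1) is sufficient for the compatibility of every table on the design $G$ if and only if no treatment offered in three or more arms lies on a cycle of $G$.*

For example, Eq. (1) suffices when each arm offers its own experimental treatment and a common control. It also suffices when every treatment is offered in at most two arms, but not after adding an arm that mandates a treatment lying on a cycle.

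One may also hope to replace the exponentially many pairs $(A,B)$ by a small linear program with auxiliary variables. This is impossible in general, yet the test can be carried out efficiently.

**Theorem 5.**

*(a) In an arbitrary design, let $k$ be the number of treatments that have a group of three or more arms. For a rational table, compatibility can be decided, and sharp bounds on any rational linear function of $q$ computed, in time polynomial in the input size and $|\mathcal Y|^k$. For paired designs the time is polynomial.*

*(b) For even $n\ge4$, take a binary response, $n$ choice arms, one treatment shared by each two of these arms, and one mandating arm for each treatment. This design is singly paired and has $O(n^2)$ cells. Every linear system whose solution set projects onto its compatible tables has $2^{\Omega(n)}$ inequalities.*

In part (a), the exponent $k$ replaces the total number of treatments, which is the exponent in [21]. Part (b) differs from the lower bounds of [5] in allowing auxiliary variables.

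## 7. Concluding remarks

Pearl's inequality examines one treatment at a time. The odd-set inequality also uses the fact that a subject takes exactly one treatment in each arm, so the choices of a single subject across arms can be counted. In singly paired designs this count exhausts the testable content of the model.

We have not given an explicit complete test for every design. For arbitrary menus, Eq. (5) remains a necessary condition, and Theorem 5(a) gives an exact procedure whose cost may be exponential. We have also not determined all the designs for which Eqs. (1) and (5) are sufficient, and we have not treated sampling variability.

## Appendix A. Proof of the odd-set inequality and its completeness

### A.1. Proof of Theorem 1

Eq. (3) is immediate from Eq. (2), and summing it over $y$ gives Eq. (1).

Fix $A$, and let $N_x$ be the number of arms $z\in A$ with $X_z=x$. For each $y$,

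$$\Pr(N_x\ge1,Y_x=y)\ge\max_{z\in A}P(x,y|z),\qquad \Pr(N_x\ge2,Y_x=y)\ge[t_{x,A}(y)-q_x(y)]_+ .$$

The second bound is inclusion–exclusion for two events inside $\{Y_x=y\}$. Summing over $y$ gives

$$\Pr(N_x\ge1)\ge\varphi_x(A),\qquad\Pr(N_x\ge2)\ge\psi_x(A,q). \tag{8}$$

For a given subject, let $i$ count the $x\in B$ with $N_x\ge1$, and let $j$ count the $x\notin B$ with $N_x\ge2$. Since $\sum_xN_x=|A|$, we have $i+2j\le|A|$. Also $i\le|B|$, so $i+j\le\lfloor(|A|+|B|)/2\rfloor$. Taking expectations and using Eq. (8) proves Eq. (4).

Finally, $\psi_x(A,q)=\sum_y\max\{t_{x,A}(y),q_x(y)\}-1$ is nonnegative and, by Eq. (3), at least $\psi_x^*(A)$. This proves Eq. (5). ∎

### A.2. Parity systems

**Definition.** A *parity system* on a finite set $E$ is a family $\mathcal L$ of pairs $(D,\varepsilon)$, with $D\subseteq E$ and $\varepsilon\in\mathbb Z_2$, closed under

$$(D,\varepsilon)+(D',\varepsilon')=(D\triangle D',\varepsilon+\varepsilon').$$

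An *odd pattern* is a pair $(D,F)$ with $F\subseteq D$ and $|F|+\varepsilon$ odd for some $(D,\varepsilon)\in\mathcal L$. Given nonempty intervals $[w_e^-,w_e^+]\subseteq[0,1]$, its *cost* is

$$\sum_{e\in D\setminus F}w_e^++\sum_{e\in F}(1-w_e^-).$$

The intervals are *admissible* if every odd pattern costs at least 1. A vector $w\in[0,1]^E$ is regarded as a family of one-point intervals.

We use two published theorems. In both, $E$ is the edge set of a graph, and $\delta(S)$ is the cut consisting of the edges with exactly one end in $S$.

**Fact 1** (Edmonds and Johnson [7]; see [20, Ch. 29]). Let $T$ be a vertex set of even size. A *$T$-join* is an edge set whose vertices of odd degree are exactly those of $T$. For the system of all pairs $(\delta(S),|S\cap T|\bmod2)$, a vector $w\in[0,1]^E$ is admissible if and only if some random $T$-join contains each edge $e$ with probability $w_e$.

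**Fact 2** (Barahona and Mahjoub [3]). Suppose that the graph has no $K_5$ minor. For the system of all pairs $(D,0)$ in which $D$ has even degree at every vertex, $w\in[0,1]^E$ is admissible if and only if some random cut contains each edge $e$ with probability $w_e$.

In the system of Fact 2, admissibility need only be checked on cycles. Indeed, $D$ is an edge-disjoint union of cycles, one of which meets $F$ in an odd number of edges. Parallel edges are allowed, since the cycles of length two force them to have equal weights.

The data will determine only intervals for the edge probabilities, and different odd patterns use different endpoints. The following Fourier–Motzkin argument shows that this causes no loss.

**Lemma 1.** *In any parity system, admissible intervals contain an admissible vector.*

**Proof.** It suffices to shrink the interval of one element $f$ to a point while preserving admissibility, and then to repeat.

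Take odd patterns $(D_1,F_1)$ with $f\in D_1\setminus F_1$ and $(D_2,F_2)$ with $f\in F_2$. Let $\gamma_1$ and $\gamma_2$ be their costs with the term for $f$ omitted. We claim that $\gamma_1+\gamma_2\ge1$.

If some $e\ne f$ in $D_1\cap D_2$ belongs to exactly one of $F_1,F_2$, it contributes $w_e^++1-w_e^-\ge1$. Otherwise, $F=(F_1\triangle F_2)\setminus\{f\}$ is contained in $D=D_1\triangle D_2$. The pair $(D,F)$ is an odd pattern, because adding two odd patterns gives even parity and deleting $f$ reverses it. Each $e\in D$ lies in just one $D_i$, and it lies in $F$ exactly when it lies in that $F_i$. So the cost of $(D,F)$ is at most $\gamma_1+\gamma_2$, and the claim follows.

Admissibility also gives $1-\gamma_1\le w_f^+$ and $w_f^-\le\gamma_2$. Thus $w_f^-$ and all the numbers $1-\gamma_1$ are at most $w_f^+$ and all the numbers $\gamma_2$. Any $w_f$ between these two collections preserves admissibility. ∎

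### A.3. Treatments offered in at most two arms

**Lemma 2.** *If every treatment is offered in at most two arms, then Eqs. (3) and (4) imply that $(P,q)$ is compatible.*

**Proof.** *Step 1: local models.* Fix $x$. Let $p(y)$ and $p'(y)$ be the values of $P(x,y|z)$ in its two arms, with $p'=0$ if there is only one. A *local model* is a joint law of a response $Y_x\sim q_x$ and two indicators $\xi,\xi'$ such that

$$\Pr(\xi=1,Y_x=y)=p(y),\qquad\Pr(\xi'=1,Y_x=y)=p'(y).$$

It is specified by the numbers $o(y)=\Pr(\xi=\xi'=1,Y_x=y)$, subject only to the Fréchet bounds

$$[p(y)+p'(y)-q_x(y)]_+\le o(y)\le\min\{p(y),p'(y)\}. \tag{9}$$

These ranges are nonempty by Eq. (3). Overlap bounds of this kind underlie the two-arm results of [11,13,15].

*Step 2: a graph with intervals.* Add to $G$ a vertex $\infty$ adjacent to every treatment. Let $T$ consist of all arms, together with $\infty$ if the number of arms is odd.

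A local model at $x$ assigns an indicator $\xi_e$ to each edge at $x$. The edges to its arms receive $\xi$ and $\xi'$, and the edge $x\infty$ receives $\xi+\xi'\bmod2$. The indicators at $x$ therefore have an even sum. Let $[w_e^-,w_e^+]$ be the range of $\Pr(\xi_e=1)$ over local models. For an edge $xz$ this is the single point $P(x|z)$.

*Step 3: admissibility.* Let $(\delta(S),F)$ be an odd pattern in the system of Fact 1. Since $|T|$ is even, we may replace $S$ by its complement and assume $\infty\notin S$. Let $A$ be the set of arms in $S$, and let $B$ be the set of treatments that meet an odd number of edges of $F$. Every edge has exactly one treatment as an end, so $|B|\equiv|F|\pmod 2$. Hence $|A|+|B|$ is odd.

In a local model at $x$, let $N_x$ be the sum of the indicators on the edges from $x$ to $A$. Then $N_x\le2$, and its mean is $L_x=\sum_{z\in A}P(x|z)$.

The indicators on the edges of $\delta(S)$ at $x$ have a sum congruent to $N_x$ modulo 2. If $x\notin S$, these are precisely the edges to $A$. If $x\in S$, they are the remaining edges at $x$, and the total at $x$ is even.

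Therefore, whenever $N_x\not\equiv\mathbf 1[x\in B]$, some edge $e\in\delta(S)$ at $x$ has $\xi_e\ne\mathbf 1[e\in F]$. By the union bound, the edges at $x$ contribute at least $\Pr(N_x\not\equiv\mathbf 1[x\in B])$ to the cost. This holds for every local model at $x$.

For $x\in B$, use the upper ends in Eq. (9). Then $\Pr(N_x\ge1)=\varphi_x(A)$, and

$$\Pr(N_x\text{ is even})=1+L_x-2\varphi_x(A).$$

For $x\notin B$, use the lower ends. Then $\Pr(N_x=2)=\psi_x(A,q)$, and

$$\Pr(N_x\text{ is odd})=L_x-2\psi_x(A,q).$$

Both formulas remain true when fewer than two arms of $A$ offer $x$, for then $\varphi_x=L_x$ and $\psi_x=0$. Since $\sum_xL_x=|A|$, the total cost is at least

$$|A|+|B|-2\Big(\sum_{x\in B}\varphi_x(A)+\sum_{x\notin B}\psi_x(A,q)\Big)\ge1,$$

by Eq. (4) and the oddness of $|A|+|B|$.

*Step 4: the model.* Lemma 1 and Fact 1 give a random $T$-join whose edge probabilities lie in the intervals. The degree of an arm $z$ in this join is odd and has mean $\sum_xP(x|z)=1$, so it equals 1 almost surely. Let $X_z$ be the neighbor of $z$ in the join.

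Each treatment $x$ has even degree, so $x\infty$ is present exactly when one of the two arms takes $x$ and the other does not. The law of two indicators is determined by their means and the probability that they differ. Hence the indicators of taking $x$ have the same law as $(\xi,\xi')$ in some local model. For each $x$, draw $Y_x$ from its conditional law given $(\xi,\xi')$ in that local model. Then Eq. (2) holds and $Y_x\sim q_x$. ∎

Related parity constraints on local distributions appear in recent work on matchings [23].

### A.4. Proof of Theorem 2(a) for paired designs, and of Theorem 2(b)

We first recall a standard gluing step [22]. Suppose that the arms are divided into two sets whose menus share only the treatment $x$, and that $(P,q)$ is compatible on each set. Draw $Y_x\sim q_x$, and then draw the two models independently given $Y_x$. The result is a model for the whole of $(P,q)$.

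If some treatment $x$ has more than one group, such a division exists. Take as one set the arms in a component of $G-x$ that contains a group of $x$. Continue dividing the resulting subdesigns until every treatment has a single group within each of them. The final sets of arms, which we call *pieces*, are coherent in $G$, and so are their subsets.

In a paired design, each treatment is offered by at most two arms of a piece. Lemma 2 applies to each piece and uses Eq. (4) only for coherent $A$. Gluing proves (a) for paired designs.

For (b), assume Eq. (1), and Eq. (5) for coherent $A$. Choose a distribution $q_x$ with $q_x\ge M_x+r_x$ if $\sum_y(M_x+r_x)\le1$, and with $M_x\le q_x\le M_x+r_x$ otherwise. Eq. (1) makes this possible, and Eq. (3) holds.

Let $A$ be coherent. If $A$ contains the pair of $x$, then $\max\{M_x,t_{x,A}\}=M_x+r_x$, and our choice gives $\psi_x(A,q)=o_x^*=\psi_x^*(A)$. Otherwise at most one arm of $A$ offers $x$, and both quantities vanish. Thus Eq. (5) implies Eq. (4) for coherent $A$, and (a) applies. ∎

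### A.5. Proof of Theorem 2(a) for series–parallel designs

Let $\mathcal Y=\{0,1\}$. Form a multigraph $H$ on the treatments and a vertex $\infty$. It has an edge $xx'$ for each arm with menu $\{x,x'\}$, and an edge $x\infty$ for each $x$. The graph $H-\infty$ is a minor of $G$, so it has no $K_4$ minor. Hence $H$ has no $K_5$ minor.

Give $x\infty$ the one-point interval $\{q_x(1)\}$. Give the edge of arm $z$ the range of $\Pr(Y_x\ne Y_{x'})$ over all models for that arm alone with response laws $q_x,q_{x'}$. This range is a linear image of a polytope, which is nonempty by Lemma 2. It is therefore a closed interval.

Consider a cycle of $H$. The arms on it form a subdesign in which each treatment is offered at most twice, so Lemma 2 gives a model for them with response laws $q$. Put $Y_\infty=0$. Around the cycle, the number of edges whose ends have different responses is always even. For an odd edge set $F$, some edge of $F$ must therefore have equal responses, or some edge outside $F$ unequal ones. The probabilities of inequality lie in our intervals, so the union bound shows that the pattern costs at least 1.

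Lemma 1 and Fact 2 now give a random cut with edge probabilities in the intervals. Set $Y_x=1$ when the cut separates $x$ from $\infty$. Then $Y_x\sim q_x$, and for each menu $\{x,x'\}$ the pair $(Y_x,Y_{x'})$ has the same law as in some model for that arm. Draw $X_z$ from its conditional law in that model. For an arm mandating $x$, put $X_z=x$; Eq. (3) forces $P(x,\cdot|z)=q_x$. ∎

### A.6. Proof of Theorem 2(c)

Let $z_0,z_1,z_2$ lie in one group of a treatment $s$. In a spanning tree of their component of $G-s$, let $c$ be the vertex common to the three paths joining them. We obtain paths $Q_0,Q_1,Q_2$ from $s$ to $c$, disjoint except at their ends, where $Q_i$ begins with the edge $sz_i$. One path may be a single edge.

Define a population by drawing $J$ uniformly from $\{0,1,2\}\subseteq\mathcal Y$.

- An inner arm of $Q_i$ takes its neighbor toward $s$ if $J=i$, and its neighbor toward $c$ otherwise.
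- An inner treatment of $Q_i$ has response $\mathbf 1[J=i]$.
- If $c$ is an arm, it takes its neighbor on $Q_J$. If $c$ is a treatment, its response is $J$.
- Every other arm takes a fixed treatment from its menu, and every other treatment has response 0.

Let $(P,q)$ be the resulting pair, with the entries for $s$ replaced as follows:

$$q_s(0)=\tfrac23,\qquad q_s(1)=\tfrac13,\qquad P(s,0|z_i)=\tfrac13,\qquad P(s,1|z_i)=0,$$

and $P(s,\cdot|z)=q_s$ in every arm that always takes $s$. Eq. (3) holds.

To obtain Eq. (4) by the count in A.1, it suffices to check Eq. (8) for $s$, using the choices of the population above. Suppose that $A$ contains $k$ arms that always take $s$, and $j$ of the arms $z_i$. Then $N_s=k+\mathbf 1[z_J\in A]$.

- If $k=0$, then $\varphi_s=\min(j,1)/3$ and $\psi_s=0$.
- If $k=1$, then $\varphi_s=1$ and $\psi_s=\min(j,1)/3$.
- If $k\ge2$, then $\varphi_s=\psi_s=1$.

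Eq. (8) holds in each case.

Suppose that $(P,q)$ had a model. With probability $1/3$ a subject has $Y_s=1$, and such a subject takes $s$ in none of the arms $z_i$. The data allow an inner arm only its two neighbors on the path. No inner treatment can be taken in both of its neighboring arms, since they show different responses to it. By induction along each path, every inner arm takes its neighbor toward $c$.

If $c$ is an arm, none of its three observed options remains. If $c$ is a treatment, all three neighboring arms take it. The arm on $Q_i$ shows only responses in $\{0,1,2\}\setminus\{i\}$, so no value of $Y_c$ is possible. Either case is a contradiction. ∎

## Appendix B. Derivation of the bounds on $\alpha$

For $q_x\ge M_x$, write $\nu_x=q_x-M_x$ and $o_x(q)=\sum_y[r_x(y)-\nu_x(y)]_+$. For coherent $A$, we have $\psi_x(A,q)=o_x(q)$ if $A$ contains the pair of $x$, and $\psi_x(A,q)=0$ otherwise. By A.1 and A.4, the least value of $o_x(q)$ is $o_x^*$.

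Theorem 2(a) therefore says that, given Eq. (3), the pair $(P,q)$ is compatible exactly when

$$\sum_{x\text{ active in }(A,B)}\big(o_x(q)-o_x^*\big)\le\text{slack of Eq. (5) at }(A,B)$$

for all coherent $A$ and all $B$. Treatments other than 0 and 1 do not enter $\alpha$, so we may give them $o_x(q)=o_x^*$. The remaining conditions on the nonnegative numbers $e_i=o_i(q)-o_i^*$ are $e_1\le\rho_1$, $e_0\le\rho_0$ and $e_1+e_0\le\rho_{01}$.

We claim that, for $e\ge0$,

$$\min\Big\{\sum_yy\,q_1(y):\ q_1\ge M_1,\ o_1(q)\le o_1^*+e\Big\}=\sum_yyM_1(y)+R_1(e), \tag{10}$$

where $q_1$ ranges over probability distributions. Put $\omega=o_1^*+e$. Every feasible $q_1$ satisfies

$$\sum_{y>\tau}\nu_1(y)\ge\Big[\sum_{y>\tau}r_1(y)-\omega\Big]_+\qquad(0\le\tau<1). \tag{11}$$

Integrating over $\tau$ proves that the left side of Eq. (10) is at least the right side.

For the converse, define $\nu_1$ on the positive responses by equality in Eq. (11). Then $0\le\nu_1\le r_1$ there. The total mass of $\nu_1$ must be $\sigma=1-\sum_yM_1(y)$. Since $\omega\ge o_1^*\ge\sum_yr_1(y)-\sigma$, the mass used so far is at most $\sigma$. Place the remainder at $y=0$.

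If $\nu_1(0)\ge r_1(0)$, then $o_1(q)=\min\{\sum_{y>0}r_1(y),\omega\}\le\omega$. Otherwise $\nu_1\le r_1$ everywhere, and $o_1(q)=\sum_yr_1(y)-\sigma\le\omega$. This proves Eq. (10).

The same argument, applied to treatment 0 and the response $1-y$, shows that the least value of $\sum_y(1-y)q_0(y)$ is $\sum_y(1-y)M_0(y)+R_0(e)$. Adding the two minima, subtracting 1, and minimizing over the allowed $(e_1,e_0)$ proves Eq. (6).

For a binary response, $R_i(e)=[R_i(0)-e]_+$. The largest possible reduction of $R_1(0)+R_0(0)$ is then

$$\min\big\{\min(R_1(0),\rho_1)+\min(R_0(0),\rho_0),\ \rho_{01}\big\},$$

which gives Eq. (7) and completes the proof of Theorem 3. ∎

## Appendix C. Proofs for Section 6

### C.1. Proof of Theorem 4

*Sufficiency.* Under the stated condition the design is singly paired. Assume Eq. (1), let $A$ be coherent, and put $L_x=\sum_{z\in A}P(x|z)\le2$.

If two arms of $A$ offer $x$, then $x$ lies on a cycle, so these are its only arms and $t_{x,A}\ge M_x$. Otherwise $t_{x,A}\le M_x$ and $L_x\le1$. In both cases $\psi_x^*(A)=[L_x-1]_+$. Also $\varphi_x(A)\le\min(1,L_x)$.

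Let $j$ be the number of $x\notin B$ with $L_x>1$. The left side of Eq. (5) is at most $|B|+j$, because each nonzero term is at most 1. It is also at most $\sum_xL_x-j=|A|-j$. These two integers sum to $|A|+|B|$, so Eq. (5) holds and Theorem 2(b) applies.

*Necessity.* Let $x_1$ lie on a cycle and be offered in at least three arms. Take a shortest cycle $x_1,z_1,x_2,\dots,x_k,z_k$ through it. On this cycle only $z_1$ and $z_k$ offer $x_1$, so some arm $z_0$ off the cycle offers it too. Let each arm split evenly between two observations:

- $(x_i,0)$ and $(x_{i+1},1)$ in arm $z_i$, for $1\le i<k$;
- $(x_k,0)$ and $(x_1,0)$ in arm $z_k$;
- $(x,0)$ and $(x,1)$ in every other arm, for some $x$ on its menu, with $x=x_1$ in arm $z_0$.

Only two responses occur and every entry is at most $1/2$, so Eq. (1) holds.

In any model, arm $z_0$ shows that half the subjects have $Y_{x_1}=1$. Such a subject must take $x_2$ in arm $z_1$, so $Y_{x_2}=1$. Continuing around the cycle gives $Y_{x_k}=1$. Neither observation of arm $z_k$ is then possible. ∎

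### C.2. Proof of Theorem 5

(a) First let the design be paired, and divide it into pieces as in A.4. On a piece, $(P,q)$ is compatible if and only if there are numbers $o_x(y)$ satisfying Eq. (9) such that the vector

$$w_{xz}=P(x|z),\qquad w_{x\infty}=\sum_{z\text{ in the piece}}P(x|z)-2\sum_yo_x(y)$$

lies in the convex hull of the $T$-joins. Sufficiency is Step 4 of Lemma 2. For necessity, a model defines a random $T$-join, consisting of the edges $zX_z$ and the edges $x\infty$ for treatments taken in exactly one arm of the piece.

These conditions are jointly linear in $(P,q,o)$, with bounded integer coefficients by Fact 1. A minimum-weight $T$-join can be found in polynomial time for arbitrary weights [7,20]. By the equivalence of optimization and separation [8], a violated condition can also be found in polynomial time.

For a general design, let $K$ be the set of the $k$ exceptional treatments. Replace each $x\in K$ by separate copies, one for each arm offering it. The new design $G'$ is paired, since the copies are leaves and no other group grows.

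Fix $\eta\in\mathcal Y^K$. A model on $G$ with $Y_x=\eta_x$ almost surely for all $x\in K$ is equivalent to a model on $G'$ in which every copy of $x$ has the constant response $\eta_x$. Conditioning on $(Y_x)_{x\in K}$ shows that every model on $G$ is a mixture of such models. Conversely, every such mixture is a model on $G$.

We now use the standard formulation of a convex hull of polytopes [1]. Introduce weights $\lambda_\eta\ge0$ summing to 1, and one copy of the linear system for $G'$ for each $\eta$, with its constants multiplied by $\lambda_\eta$. Require the copies to sum to $(P,q)$. This system has $|\mathcal Y|^k$ times polynomially many variables, and each copy can be separated in polynomial time. The ellipsoid method [8] decides feasibility and optimizes linear functions of $q$ within the stated time.

(b) Identify the choice arms and the treatments with the vertices and edges of the complete graph $K_n$. Restrict the table by the following linear equations: $P(x,0|z)=0$ in all choice arms, and $P(x,1|z)$ has a common value $w_x$ in the three arms offering $x$.

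In a model for such a table, $\Pr(Y_x=1)=w_x$. For either end $z$ of $x$, the event $X_z=x$ has the same probability and implies $Y_x=1$ almost surely. The two events therefore coincide, so $\{x:Y_x=1\}$ is almost surely a perfect matching of $K_n$. Conversely, every random perfect matching defines such a model.

The restricted compatible tables thus project onto the perfect matching polytope of $K_n$. Adding linear equations does not increase the number of inequalities in a system. By Rothvoss's theorem [19], every linear system projecting onto this polytope has $2^{\Omega(n)}$ inequalities. ∎

## References

[1] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, *Discrete Appl. Math.* 89 (1998) 3–44.

[2] A. Balke and J. Pearl, Bounds on treatment effects from studies with imperfect compliance, *J. Amer. Statist. Assoc.* 92 (1997) 1171–1176.

[3] F. Barahona and A.R. Mahjoub, On the cut polytope, *Math. Programming* 36 (1986) 157–173.

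[4] B. Bonet, Instrumentality tests revisited, *Proc. Uncertainty in Artificial Intelligence* (2001); arXiv:1301.2258.

[5] A. Boushehrian, M.R. Badri, S. Akbari and N. Kiyavash, Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models, arXiv:2604.12802 (2026).

[6] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, *J. Res. Nat. Bur. Standards* 69B (1965) 125–130.

[7] J. Edmonds and E.L. Johnson, Matching, Euler tours and the Chinese postman, *Math. Programming* 5 (1973) 88–124.

[8] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).

[9] H. Kaido and K. Ponomarev, Testing exclusion and shape restrictions in potential outcomes models, arXiv:2512.20851 (2025).

[10] D. Kédagni and I. Mourifié, Generalized instrumental inequalities: testing the instrumental variable independence assumption, *Biometrika* 107 (2020) 661–675.

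[11] T. Kitagawa, The identification region of the potential outcome distributions under instrument independence, *J. Econometrics* 225 (2021) 231–253.

[12] D. Knox, T. Yamamoto, M.A. Baum and A. Berinsky, Design, identification, and sensitivity analysis for patient preference trials, *J. Amer. Statist. Assoc.* 114 (2019) 1532–1546.

[13] S. Kwon and J. Roth, Testing mechanisms, preprint (2024).

[14] C.F. Manski, Nonparametric bounds on treatment effects, *Amer. Econ. Rev.* 80 (1990) 319–323.

[15] R.E. Miranda, On the falsification of instrumental variable models for heterogeneous treatment effects, arXiv:2601.14464 (2026).

[16] J. Pearl, Causal inference from indirect experiments, *Artif. Intell. Med.* 7 (1995) 561–582.

[17] D. Poderini, R. Chaves, I. Agresti, G. Carvacho and F. Sciarrino, Exclusivity graph approach to instrumental inequalities, arXiv:1909.09120 (2019).

[18] T.S. Richardson and J.M. Robins, Assumptions and bounds in the instrumental variable model, arXiv:2401.13758 (2024).

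[19] T. Rothvoss, The matching polytope has exponential extension complexity, *J. ACM* 64 (2017), article 41.

[20] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency* (Springer, 2003).

[21] Y. Song, F.R. Guo, K.C.G. Chan and T.S. Richardson, The categorical instrumental variable model: characterization, partial identification, and statistical inference, arXiv:2405.09510 (2024).

[22] N.N. Vorob'ev, Consistent families of measures and their extensions, *Theory Probab. Appl.* 7 (1962) 147–163.

[23] Weighted triangle-free 2-matchings, preprint, arXiv:2612.28292 (2026).
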